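# How Many Random Spanning Trees Preserve the Margin of a Markov Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchand, Su, Morvant, Rousu and Shawe-Taylor proved that $\tilde O(\ell^2/\epsilon^2)$ random spanning trees retain the margins of a complete Markov network on $\ell$ labels up to an error of order $\epsilon$. We determine the optimal number. Margins never exceed $4/\ell$, and for $\epsilon\le c/\ell$ and confidence $1-\delta$ the answer is $\Theta\big(\ell\ln\ell+\ln(1/\delta)/(\ell\epsilon^2)\big)$, with a lower bound that holds already for binary labels. Keeping a fixed fraction of a margin $\gamma\ge\ell^{-2}$ takes $\frac\ell2\ln\frac1\gamma+O(\ell)$ trees, and the constant $\frac12$ is sharp. For a fixed label alphabet we also show that $O(\epsilon^{-2}\ln(1/\delta))$ trees, a number independent of $\ell$, approximate all scores to within $\epsilon$.

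## 1 Introduction

A linear classifier with a large margin tolerates a coarse approximation of its score. In structured output prediction, this suggests replacing a complete output graph by a few simple subgraphs. This paper asks how many random spanning trees such a replacement needs.

The question comes from Marchand et al. [1]. Their Theorem 4 states that, with probability $1-\delta$, a normalized combination of $n$ uniform spanning trees turns every margin $\Gamma$ of a given predictor into a margin of at least $(\Gamma-2\epsilon)/\sqrt{1+\epsilon}$, provided that

$$n\ \ge\ \frac{\ell^2}{\epsilon^2}\Big(\frac1{16}+\frac12\ln\frac{8\sqrt n}{\delta}\Big)^2. \tag{1}$$

We begin by observing that $\Gamma\le4/\ell$, so that (1) certifies a positive margin only when $n>\ell^4/4$. A different weighting of the trees then gives the same conclusion with $O\big(\ell\ln(\ell/\delta)+\ln(3/\delta)/(\ell\epsilon^2)\big)$ trees. This saves a factor $\ell^3$ in the coefficient of $\epsilon^{-2}$ and brings the cost of a positive margin down to $O(\ell\ln\ell)$ trees. Next, we prove that no weighting does better when $\epsilon\le c/\ell$. Finally, for coarser accuracies, we remove the dependence on $\ell$ altogether.

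To our knowledge, (1) is the best previous bound for this problem. The setting is that of max-margin Markov networks [2]. Later work on such predictors has sharpened the risk bounds [3, 4], which concern the number of examples. Sums of $O(\epsilon^{-2}\log^2\ell)$ random spanning trees are known to be cut sparsifiers [5] and spectral sparsifiers [6], and additive sparsifiers exist for cuts [7] and for constraint satisfaction problems [8]. Those results treat one fixed instance. Here the edge scores are signed and vary with the input, and the weights must respect a norm budget. Our tools include coupon collecting, symmetrization and the exclusive-or obstruction as in [9], an inequality for tree counts [10, 11], and the truncated PAC-Bayesian mean estimation of Catoni and Giulini [12]. Gaussian PAC-Bayesian smoothing also appears in [1].

## 2 Definitions and Assumptions

We work in the model of [1]. The input space $\mathcal X$ is arbitrary. An output $\mathbf y\in\mathcal Y$ has $\ell\ge3$ labels, each taking between $2$ and $r$ values. The complete graph $G$ on the labels has $L=\binom\ell2$ edges, and edge $e=(i,j)$ carries the feature vector

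$$\boldsymbol\phi_e(x,\mathbf y)=\boldsymbol\varphi(x)\otimes\boldsymbol\psi_e(y_i,y_j),\qquad \|\boldsymbol\varphi(x)\|=1,\quad\|\boldsymbol\psi_e(y_i,y_j)\|=L^{-1/2}.$$

Write $\boldsymbol\phi=(\boldsymbol\phi_e)_e$. A predictor $\mathbf w=(\mathbf w_e)_e$ has score and margin

$$F(\mathbf w,x,\mathbf y)=\langle\mathbf w,\boldsymbol\phi(x,\mathbf y)\rangle,\qquad\Gamma(\mathbf w,x,\mathbf y)=\min_{\mathbf y'\ne\mathbf y}\,[F(\mathbf w,x,\mathbf y)-F(\mathbf w,x,\mathbf y')].$$

The letter $\mathbf w$ is reserved for predictors of unit norm. A model is *binary* if each label takes two values and the output features are the usual indicators, $\boldsymbol\psi_e(a,b)=L^{-1/2}\mathbf e_{ab}\in\mathbb R^4$.

Let $\mathcal T=(T_1,\dots,T_n)$ be independent uniform spanning trees of $G$. The restriction of $\boldsymbol\phi$ to a tree $T$, scaled to unit norm, is $\hat{\boldsymbol\phi}_T=\sqrt{\ell/2}\,\boldsymbol\phi_T$. A *unit conical combination* $(\mathcal W,\mathbf q)$ consists of unit vectors $\hat{\mathbf w}_{T_i}$ supported on $T_i$ and numbers $q_i\ge0$ with $\sum_iq_i^2=1$. Its score is

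$$F_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)=\frac1{\sqrt n}\sum_{i=1}^nq_i\langle\hat{\mathbf w}_{T_i},\hat{\boldsymbol\phi}_{T_i}(x,\mathbf y)\rangle,$$

and $\Gamma_{\mathcal T}$ is the margin of this score. For $\epsilon,\eta\ge0$, we call $\mathcal T$ *$(\epsilon,\eta)$-faithful to $\mathbf w$* if some unit conical combination satisfies

$$\Gamma_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)\ \ge\ \frac{\Gamma(\mathbf w,x,\mathbf y)-2\epsilon}{\sqrt{1+\eta}}\qquad\text{for all }(x,\mathbf y)\in\mathcal X\times\mathcal Y. \tag{2}$$

The conclusion of [1, Theorem 4] is the case $\eta=\epsilon$. We assume $\epsilon+\eta>0$ and put

$$\bar\epsilon=\max\{\epsilon,\ell^{-2}\},\qquad\theta=\min\{1,\eta+\ell\epsilon\}.$$

The number $N_e$ of trees containing $e$ is binomial with mean $\lambda=2n/\ell$. The edge $e$ is *missed* if $N_e=0$. This has probability $p=(1-2/\ell)^n$, and $e^{-2n/(\ell-2)}\le p\le e^{-\lambda}$.

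*Complete proofs follow the references, in the supplementary material.*

## 3 Reweighted Superposition of Random Spanning Trees

We first describe the scores that a sample can express. Let

$$\|\mathbf u\|_{\mathcal T}^2=\sum_e\frac{\lambda}{N_e}\|\mathbf u_e\|^2,$$

where a missed edge contributes $0$ if $\mathbf u_e=0$ and $+\infty$ otherwise. This is the standard norm associated with a sum of kernels.

**Lemma 1.** *The score of every unit conical combination equals $F(\mathbf u,\cdot,\cdot)$ for some $\mathbf u$ with $\|\mathbf u\|_{\mathcal T}\le1$. If two of the trees share an edge, then every such $\mathbf u$ arises in this way.*

The next lemma fixes the scale on which $\epsilon$ should be read.

**Lemma 2.** *For all $\mathbf w$, $x$ and $\mathbf y$, we have $\Gamma(\mathbf w,x,\mathbf y)\le4/\ell$.*

Projecting $\mathbf w$ on each tree, as in [1], multiplies the score of edge $e$ by the random factor $N_e/\lambda$. We instead share $\mathbf w_e$ equally among the trees that contain $e$. Every covered edge is then reproduced exactly, and the fluctuations of $N_e$ affect only the norm. Let $\mathbf w'$ be $\mathbf w$ with its blocks on missed edges set to zero.

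**Lemma 3.** *If $\lambda\theta^2\ge128$, then $\Pr\big(\|\mathbf w'\|_{\mathcal T}^2>1+\theta/2\big)\le e^{-\lambda\theta^2/128}$.*

By Lemma 2, a relative change of order $\ell\epsilon$ in the norm costs only $O(\epsilon)$ in margin. This leads to the upper bound.

**Theorem 4.** *Consider any model, any $\mathbf w$ and any $\delta\in(0,1)$. If*

$$n\ \ge\ \max\Big\{\frac\ell2\ln\frac{3}{\delta\bar\epsilon},\ \ \frac{64\,\ell}{\theta^2}\ln\frac3\delta\Big\},$$

*then $\mathcal T$ is $(\epsilon,\eta)$-faithful to $\mathbf w$ with probability at least $1-\delta$.*

For example, fix $\kappa,\delta\in(0,1)$ and take $\epsilon=\kappa\gamma/4$ and $\eta=\kappa$. Then

$$\frac\ell2\ln\min\{1/\gamma,\ \ell^2\}+O_{\kappa,\delta}(\ell) \tag{3}$$

trees keep a fraction $1-\kappa$ of every margin that is at least $\gamma$. Condition (1) asks for more than $\ell^2/\gamma^2$ trees.

## 4 Matching Lower Bounds

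Each term in Theorem 4 answers to an obstruction that applies to all unit conical combinations, however they are built.

### 4.1 Missed edges and underused edges

The first obstruction comes from two inputs that have many tied optimal outputs. A score that lacks the edges of a matching can respect these ties only by being nearly flat. By linearity it is then nearly flat at a third input, where a margin is required.

**Lemma 5.** *For every $\ell\ge16$ there are a binary model with three inputs and a predictor $\mathbf w$ with the following property. Let $s$ be even, with $2\le s\le\ell/8$ and $s>350\,\epsilon\ell^2$. If $\mathcal T$ misses $s$ vertex-disjoint edges, then it is not $(\epsilon,\eta)$-faithful to $\mathbf w$ for any $\eta$.*

The second obstruction is an indispensable edge that carries a constant share of the norm.

**Lemma 6.** *For every $\ell\ge4$ there are a binary model with four inputs and a predictor $\mathbf w$, with $\|\mathbf w_{12}\|^2\ge1/40$, that have the following property. If $\epsilon\le1/(12\ell)$ and $\mathcal T$ is $(\epsilon,\eta)$-faithful to $\mathbf w$, then $N_{12}>0$ and $\sum_eN_e\|\mathbf w_e\|^2\ge(1-12\theta)\lambda$.*

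**Theorem 7.** *There are absolute constants $c>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$, $\epsilon\le c/\ell$, $\eta\ge0$ and $0<\delta\le1/4$. Suppose that, in each of the two models above, $\mathcal T$ is $(\epsilon,\eta)$-faithful to $\mathbf w$ with probability at least $1-\delta$. Then*

$$n\ \ge\ \max\Big\{\frac\ell2\ln\frac1{\bar\epsilon}-5\ell,\ \ \frac{c\,\ell}{\theta^2}\ln\frac1\delta\Big\}.$$

Let $n^\star$ be the least $n$ for which $\mathcal T$ is $(\epsilon,\eta)$-faithful with probability at least $1-\delta$, whatever the model on $\ell$ labels and the predictor. In the range of Theorem 7 we have $\ln\ell\le\ln(1/\bar\epsilon)\le2\ln\ell$, so the two theorems combine as follows.

**Corollary 8.** *In the range of Theorem 7, $n^\star=\Theta\big(\ell\ln\ell+\ell\theta^{-2}\ln(1/\delta)\big)$, with absolute implied constants. In particular, for the guarantee $\eta=\epsilon$ of [1],*

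$$n^\star=\Theta\Big(\ell\ln\ell+\frac{\ln(1/\delta)}{\ell\epsilon^2}\Big).$$

*For fixed $\eta>0$ and $\delta$, we have $n^\star=\frac\ell2\ln(1/\bar\epsilon)+O(\ell)$.*

### 4.2 Losing the margin on a single example

Lemma 5 uses the fact that (2) also constrains pairs of margin zero. With larger alphabets, the threshold (3) appears even if we only ask that one example be classified correctly.

**Proposition 9.** *Let $1\le k\le\ell-1$ be an integer and $\gamma=2k/L$. There are a model, a predictor $\mathbf w$ and a pair $(x,\mathbf y)$ with $\Gamma(\mathbf w,x,\mathbf y)=\gamma$ such that the following holds. If $n\le\frac{\ell-2}2\ln\frac1{20\gamma}$, then with probability at least $9/10$ no unit conical combination has a positive margin at $(x,\mathbf y)$.*

The case $k=\ell-1$ shows that Lemma 2 is sharp. It also shows that $\Omega(\ell\ln\ell)$ trees are needed for every $\epsilon<2/\ell$, which is the whole range in which the right side of (2) can be positive.

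## 5 A Sample Size Independent of the Number of Labels

For $\epsilon\ge2/\ell$, the useful goal is to approximate the scores themselves. Here most edges may be missed. The following known inequality [10, 11] lets us treat the sample as a collection of independent edges. We write $\operatorname{avg}_e$ for the average over the edges of $G$.

**Lemma 10.** *For all real numbers $(t_e)$, we have $\mathbf E\exp\big(\sum_eN_et_e\big)\le\big(\operatorname{avg}_e\exp t_e\big)^{n(\ell-1)}$.*

After shrinking the heavy edges of $\mathbf w$, we obtain a bound that is uniform over all inputs and outputs and involves neither $\ell$ nor the input dimension.

**Theorem 11.** *Consider any model, any $\mathbf w$, $0<\epsilon\le1$, $\eta\ge1/\ell$ and $\delta\in(0,1)$. If*

$$n\ \ge\ \frac{38}{\epsilon^2}\ln\frac{5r}\delta, \tag{4}$$

*then with probability at least $1-\delta$ some unit conical combination satisfies*

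$$\big|\sqrt{1+\eta}\,F_{\mathcal T}(\mathcal W,\mathbf q,x,\mathbf y)-F(\mathbf w,x,\mathbf y)\big|\le\epsilon\qquad\text{for all }(x,\mathbf y).$$

*In particular, $\mathcal T$ is then $(\epsilon,\eta)$-faithful to $\mathbf w$.*

Hence (4) can replace (1) in [1, Theorem 4] for every $\epsilon\le1$. For $\epsilon\ge1/\ell$ this is Theorem 11, and for $\epsilon<1/\ell$ condition (4) implies the hypothesis of our Theorem 4 with $\eta=\epsilon$.

The result also controls the Hamming loss. Suppose that margins scale with the Hamming distance $d_H$ as in [2], so that $F(\mathbf w,x,\mathbf y)-F(\mathbf w,x,\mathbf y')\ge\kappa\,d_H(\mathbf y,\mathbf y')/\ell$ for all $\mathbf y'$. Then every maximizer of $F_{\mathcal T}$ at $x$ differs from $\mathbf y$ on at most a fraction $2\epsilon/\kappa$ of the labels.

As for cut sparsifiers [13], the rate $\epsilon^{-2}$ cannot be improved.

**Proposition 12.** *For every $\ell$ there are a binary model with one input and a predictor $\mathbf w$ with the following property. If a multiple of a conical combination on any $n$ trees approximates $F(\mathbf w,\cdot,\cdot)$ uniformly to within $\epsilon>0$, then $n\ge\min\{(\ell-1)/8,\ (124\epsilon)^{-2}\}$.*

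## 6 Conclusion

We have determined, up to absolute constants, the number of random spanning trees needed for the margin guarantee of [1] when $\epsilon\le c/\ell$. When a fixed multiplicative loss is allowed, we have also found the leading constant. A number of trees independent of $\ell$ approximates all scores, whereas preserving a positive margin takes order $\ell\ln\ell$ trees in the worst case, enough to cover almost every edge. These results concern what an ensemble can represent. Efficient exact inference over the ensemble still relies on further conditions, such as the $K$-best certificate of [1].

---

# Supplementary Material

We use one classical fact about pairs of edges [14]. Two distinct edges both lie in a uniform spanning tree of $G$ with probability $3/\ell^2$ if they are adjacent, and $4/\ell^2$ otherwise. Both are therefore absent from it with probability at most $(1-2/\ell)^2$, so

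$$\Pr(N_e=N_{e'}=0)\le p^2\qquad(e\ne e'). \tag{5}$$

Below, $\mathbf o_0,\mathbf o_1,\mathbf o_2$ denote orthonormal vectors.

## Lemma 1

*Proof.* Setting $\mathbf v_i=q_i\hat{\mathbf w}_{T_i}$ identifies unit conical combinations with families of vectors $\mathbf v_i$ supported on $T_i$ and satisfying $\sum_i\|\mathbf v_i\|^2=1$. The score of such a family is that of $\mathbf u=\lambda^{-1/2}\sum_i\mathbf v_i$. By Cauchy–Schwarz, $\lambda\|\mathbf u_e\|^2\le N_e\sum_i\|\mathbf v_{i,e}\|^2$, and so $\|\mathbf u\|_{\mathcal T}\le1$.

Conversely, let $\|\mathbf u\|_{\mathcal T}\le1$ and put $\mathbf v_{i,e}=\sqrt\lambda\,\mathbf u_e/N_e$ for $e\in T_i$. This family represents $\mathbf u$, and $\sum_i\|\mathbf v_i\|^2=\|\mathbf u\|_{\mathcal T}^2$. On a shared edge, add $\mathbf z$ in one tree and $-\mathbf z$ in another. The vector $\mathbf u$ is unchanged, while the sum of squares grows by $2\|\mathbf z\|^2$. Choose $\mathbf z$ to make that sum equal to $1$. ∎

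## Lemma 2

*Proof.* Changing the label $y_i$ affects only the edges at $i$, so $\Gamma\le2L^{-1/2}\sum_{e\ni i}\|\mathbf w_e\|$. Average over $i$ and use $\sum_e\|\mathbf w_e\|\le\sqrt L$. ∎

## Lemma 3

*Proof.* Put $X_e=\lambda/N_e-1$ if $N_e\ge1$, and $X_e=-1$ otherwise. Then $\|\mathbf w'\|_{\mathcal T}^2-1=\sum_e\|\mathbf w_e\|^2X_e$ and $X_e<\lambda$. For $s>0$, Chernoff's lower tail bound gives

$$\Pr(X_e>s)\le\exp\Big(-\frac{\lambda s^2}{2(1+s)^2}\Big)\le\exp\Big(-\frac{\lambda\min\{s,1\}^2}8\Big).$$

Let $a=\theta/4$ and $t=\lambda a^2/8=\lambda\theta^2/128\ge1$. The event in the lemma implies $\sum_e\|\mathbf w_e\|^2(X_e-a)_+>a$. By Markov's inequality, its probability is at most

$$\frac{\mathbf E(X_e-a)_+}a\le\frac1a\Big(\int_a^\infty e^{-\lambda s^2/8}ds+\lambda e^{-\lambda/8}\Big)\le\frac{e^{-t}}{2t}+\lambda^{3/2}e^{-\lambda/8},$$

where we used $1/a\le\sqrt\lambda$. Since $\lambda\ge128t\ge128$, we have $\lambda^{3/2}e^{-\lambda/16}\le1/2$ and $e^{-\lambda/16}\le e^{-t}$. The total is at most $e^{-t}$. ∎

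## Theorem 4

*Proof.* Let $R=L^{-1/2}\sum_{e:N_e=0}\|\mathbf w_e\|$. The scores of $\mathbf w$ and $\mathbf w'$ differ by at most $R$ at every $(x,\mathbf y)$, and $\mathbf ER\le p$.

If $\epsilon\ge\ell^{-2}$, Markov's inequality gives $\Pr(R>\epsilon/2)\le2p/\bar\epsilon$. Otherwise, $\Pr(R>0)\le Lp\le2p/\bar\epsilon$. The first condition on $n$ gives $p\le e^{-\lambda}\le\delta\bar\epsilon/3$, so in both cases $\Pr(R>\epsilon/2)\le2\delta/3$.

The second condition and Lemma 3 give $\Pr(\|\mathbf w'\|_{\mathcal T}^2>1+\theta/2)\le\delta/3$.

Assume that neither of these two events occurs, and set

$$\mathbf u=\frac{\mathbf w'}{\sqrt{1+\eta}\,(1+\ell\epsilon/4)}.$$

Since $(1+\eta)(1+\ell\epsilon/4)^2\ge1+\theta/2$, we have $\|\mathbf u\|_{\mathcal T}\le1$. Two trees share an edge because $n(\ell-1)>L$. By Lemma 1, some unit conical combination realizes $\mathbf u$. Writing $\Gamma=\Gamma(\mathbf w,x,\mathbf y)$, its margin satisfies

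$$\sqrt{1+\eta}\;\Gamma_{\mathcal T}\ \ge\ \frac{\Gamma-\epsilon}{1+\ell\epsilon/4}\ \ge\ \Gamma-2\epsilon.$$

The last inequality is equivalent to $\epsilon\ge(\ell\epsilon/4)(\Gamma-2\epsilon)$, which holds by Lemma 2. ∎

## Lemma 5

*Proof.* **The model.** Labels lie in $\{0,1\}$, and $|\mathbf y|$ is the number of ones. Take

$$\boldsymbol\varphi(x_1)=\mathbf o_1,\qquad\boldsymbol\varphi(x_2)=\mathbf o_2,\qquad\boldsymbol\varphi(x_3)=(\mathbf o_2-\mathbf o_1)/\sqrt2.$$

Let $k_1=\lfloor\ell/3\rfloor$ and $k_2=\ell-k_1$. Both lie in $[\ell/4,3\ell/4]$. Define $\mathbf t_j\in\mathbb R^4$ by

$$\mathbf t_j(a,b)=\frac{2k_j-1}{\ell-1}(a+b)-2ab.$$

One entry vanishes and the others lie in $[-2,2]$, so $\|\mathbf t_j\|^2\le12$. Put $\mathbf w_e=\rho L^{-1/2}(\mathbf o_1\otimes\mathbf t_1+\mathbf o_2\otimes\mathbf t_2)$, where $\rho\ge1/5$ makes $\|\mathbf w\|=1$. Summing over the edges gives

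$$F(\mathbf w,x_j,\mathbf y)=\frac\rho L\big(2k_j|\mathbf y|-|\mathbf y|^2\big)\quad(j=1,2),\qquad F(\mathbf w,x_3,\mathbf y)=\frac{\sqrt2\rho(k_2-k_1)}L|\mathbf y|.$$

Thus $\Gamma(\mathbf w,x_j,\mathbf y)=0$ whenever $|\mathbf y|=k_j$, and $\Gamma(\mathbf w,x_3,\mathbf 1)\ge1/(6\ell)$.

**Symmetrization.** Suppose that (2) holds, and let $f_j=\sqrt{1+\eta}\,F_{\mathcal T}(\mathcal W,\mathbf q,x_j,\cdot)$. Then $f_3=(f_2-f_1)/\sqrt2$, and

$$f_j(\mathbf y')\le f_j(\mathbf y)+2\epsilon\qquad\text{for }j=1,2,\ |\mathbf y|=k_j\text{ and all }\mathbf y', \tag{6}$$

$$f_3(\mathbf 1)-f_3(\mathbf y')\ge\frac1{6\ell}-2\epsilon\qquad\text{for all }\mathbf y'\ne\mathbf 1. \tag{7}$$

Let $\mathcal M$ be the missed matching and $A$ its set of $2s$ vertices. Each $f_j$ is a multilinear polynomial of degree at most two, with no quadratic monomial on an edge of $\mathcal M$. All these properties survive averaging over the vertex permutations that preserve $\mathcal M$, so we may assume the $f_j$ invariant under them.

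Fix $j\in\{1,2\}$. Let $a$ and $b$ count the ones of $\mathbf y$ inside and outside $A$. By invariance,

$$f_j(\mathbf y)=g(b)+(\mu+\nu b)\,a+\alpha\,Q(\mathbf y)$$

for some function $g$ and real numbers $\mu,\nu,\alpha$. Here $Q(\mathbf y)\in[0,2s^2]$ counts the pairs of ones in $A$ that are not edges of $\mathcal M$. Since $2s\le k_j\le\ell-2s$, every $a\in\{0,\dots,2s\}$ occurs for some $\mathbf y$ with $|\mathbf y|=k_j$.

**Flatness.** Take $a=s$ and $b=k_j-s$. The ones in $A$ may meet every edge of $\mathcal M$ once, or they may fill $s/2$ of its edges. The two values of $Q$ differ by $s/2$, so (6) gives $|\alpha|\le4\epsilon/s$. In particular, $\alpha Q$ varies by at most $8\epsilon s$ over all outputs.

Now take $a\in\{s/2,3s/2\}$ and $b=k_j-a$. Apply (6) to outputs $\mathbf y'$ with counts $(a\pm s/2,\,b)$. This gives

$$|\mu+\nu b|\,s/2\le2\epsilon+8\epsilon s\le9\epsilon s.$$

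So $|\mu+\nu b|\le18\epsilon$ at two values of $b$ that are $s$ apart. It follows that $|\nu|\le36\epsilon/s$ and $|\mu+\nu(\ell-2s)|\le18\epsilon+36\epsilon\ell/s$.

Let $\mathbf y'$ be $\mathbf 1$ with one label in $A$ set to zero. Using $\ell/s\ge8$,

$$|f_j(\mathbf 1)-f_j(\mathbf y')|=|\mu+\nu(\ell-2s)+\alpha(2s-2)|\le26\epsilon+\frac{36\epsilon\ell}s\le\frac{40\epsilon\ell}s.$$

This holds for $j=1$ and $j=2$, so (7) yields $1/(6\ell)\le2\epsilon+40\sqrt2\,\epsilon\ell/s\le57\epsilon\ell/s$. Hence $s\le342\,\epsilon\ell^2$, a contradiction. ∎

## Lemma 6

*Proof.* **The model.** For $a,b\in\{0,1\}$, let

$$\boldsymbol\varphi(x_{ab})=\big(\mathbf o_2+(-1)^b\mathbf o_a\big)/\sqrt2,\qquad\mathbf y_{ab}=(a,b,1,\dots,1).$$

Let $\mathcal D$ be the convex hull of the vectors $\boldsymbol\phi(x_{ab},\mathbf y_{ab})-\boldsymbol\phi(x_{ab},\mathbf y')$ over all $a,b$ and $\mathbf y'\ne\mathbf y_{ab}$. The least margin of $\mathbf u$ on the four examples is $\bar\Gamma(\mathbf u)=\min_{\mathbf d\in\mathcal D}\langle\mathbf u,\mathbf d\rangle$.

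Consider the vector $\mathbf v$ whose nonzero blocks are

$$\mathbf v_{12}=\sum_{a,b}(-1)^b\,\mathbf o_a\otimes\mathbf e_{ab},\qquad\mathbf v_{ij}=\frac{\mathbf o_2\otimes\mathbf e_{11}}{\ell-3}\quad(3\le i<j).$$

It has $\|\mathbf v\|^2=4+\frac{\ell-2}{2(\ell-3)}\le5$. At $x_{ab}$, any change to the first two labels lowers the score of edge $(1,2)$ by at least $(2L)^{-1/2}$. Any change to the other labels lowers the remaining score by at least the same amount. So $\bar\Gamma(\mathbf v)\ge(2L)^{-1/2}$.

Let $\mathbf z$ be the point of least norm in $\mathcal D$. Then

$$\gamma:=\|\mathbf z\|\ge\frac{\langle\mathbf v,\mathbf z\rangle}{\|\mathbf v\|}\ge(10L)^{-1/2}\ge\frac1{3\ell}.$$

We take $\mathbf w=\mathbf z/\gamma$, the maximum margin predictor. Since $\langle\mathbf z,\mathbf d\rangle\ge\|\mathbf z\|^2$ on $\mathcal D$, it satisfies $\bar\Gamma(\mathbf w)=\gamma$.

**The edge $(1,2)$ is indispensable.** Average the four elements of $\mathcal D$ obtained by flipping the first label. The sum $\sum_b\boldsymbol\varphi(x_{ab})$ does not depend on $a$, so this average vanishes on each edge $(1,j)$ with $j\ge3$. It is therefore supported on $(1,2)$, where its norm is at most $2L^{-1/2}$. Hence

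$$\bar\Gamma(\mathbf u)\le2L^{-1/2}\|\mathbf u_{12}\|\qquad\text{for every }\mathbf u. \tag{8}$$

For $\mathbf u=\mathbf w$ this gives $\|\mathbf w_{12}\|^2\ge L\gamma^2/4\ge1/40$.

**Consequences of faithfulness.** By Lemma 1 and (2), some $\mathbf u$ with $\|\mathbf u\|_{\mathcal T}\le1$ has

$$\bar\Gamma(\mathbf u)\ge\frac{\gamma(1-6\ell\epsilon)}{\sqrt{1+\eta}}>0.$$

By (8), $\mathbf u_{12}\ne0$, and so $N_{12}>0$. With $S=\sum_eN_e\|\mathbf w_e\|^2$, Cauchy–Schwarz gives

$$\bar\Gamma(\mathbf u)\le\langle\mathbf u,\mathbf z\rangle=\gamma\langle\mathbf u,\mathbf w\rangle\le\gamma\sqrt{S/\lambda}.$$

Therefore $S/\lambda\ge(1-6\ell\epsilon)^2/(1+\eta)\ge1-12\theta$. ∎

## Theorem 7

*Proof.* Throughout, $c$ is sufficiently small and $\ell_0$ is sufficiently large.

**First term.** Let $s=2\lceil200\,\bar\epsilon\ell^2\rceil$. Then $s>350\,\epsilon\ell^2$ and $400\le s\le402\,\bar\epsilon\ell^2\le\ell/400$. Put $p_0=4s/L\le3300\,\bar\epsilon$, and suppose that $p\ge p_0$.

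Mark each missed edge independently with probability $p_0/p$. Let $Y$ count the marked edges and $Y'$ the pairs of adjacent marked edges. By (5),

$$\mathbf EY=4s,\qquad\operatorname{Var}Y\le4s,\qquad\mathbf EY'\le L(\ell-2)p_0^2\le32s^2/\ell.$$

By the inequalities of Chebyshev and Markov, $Y\ge2s$ and $Y'\le s$ hold together with probability at least $1-1/s-32s/\ell\ge9/10$. Deleting one edge from each adjacent pair then leaves a missed matching with at least $s$ edges. By Lemma 5, this contradicts $\delta\le1/4$.

Hence $e^{-2n/(\ell-2)}\le p<3300\,\bar\epsilon$, and

$$n>\frac{\ell-2}2\ln\frac1{3300\,\bar\epsilon}\ge\frac\ell2\ln\frac1{\bar\epsilon}-5\ell.$$

In particular, $\lambda\ge\ln\ell-10$.

**Second term.** Work in the model of Lemma 6. Faithfulness fails when $N_{12}=0$, so $\delta\ge p\ge e^{-2\lambda}$. This proves the claim when $\theta>10^{-6}$. Assume from now on that $\theta\le10^{-6}$.

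The variables $V_i=\sum_{e\in T_i}\|\mathbf w_e\|^2$ are independent and identically distributed. They lie in $[0,1]$ and have mean $2/\ell$, and $\mathbf EV_i^2\ge(2/\ell)/1600$. So the centered sum $Z=\lambda-\sum_iV_i$ has variance $\sigma^2\in[\lambda/2000,\ \lambda]$, and $\sigma\ge10$ for $\ell\ge\ell_0$. By Lemma 6,

$$\delta\ge\Pr(Z>12\theta\lambda). \tag{9}$$

The Berry–Esseen theorem gives $\Pr(Z>\sigma/4)\ge0.4-1/\sigma>1/4$. With (9) and $\delta\le1/4$, this forces $12\theta\lambda>\sigma/4$. Thus $\theta^2\lambda\ge c_1$ for an absolute constant $c_1>0$.

Let $h=\max\{3/\sigma,\ 2\cdot10^5\,\theta\}$, so that $h\le1/2$. Applying $1+t+t^2/3\le e^t\le1+t+t^2$, valid for $|t|\le1$, to each summand of $Z$ gives

$$\mathbf Ee^{hZ}\ge e^{h^2\sigma^2/4},\qquad\mathbf Ee^{2hZ}\le e^{4h^2\sigma^2}.$$

By the Paley–Zygmund inequality, the event $e^{hZ}>\frac12\mathbf Ee^{hZ}$ has probability at least $\frac14e^{-4h^2\sigma^2}$. On this event $hZ>h^2\sigma^2/4-\ln2\ge h^2\sigma^2/8$, so $Z>h\sigma^2/8\ge12\theta\lambda$. By (9),

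$$\ln\frac1\delta\le\ln4+4h^2\sigma^2\le\ln4+36+16\cdot10^{10}\,\theta^2\lambda\le C\theta^2\lambda$$

for an absolute constant $C$, where the last step uses $\theta^2\lambda\ge c_1$. Since $n=\lambda\ell/2$, the claim follows. ∎

## Proposition 9

*Proof.* There is one input, and all edge features are scalars. The label values are the empty set and the sets of $k$ edges of $G$. Put $\psi_e(B,B')=L^{-1/2}$ if $B=B'$ and $e\notin B$, and $\psi_e(B,B')=-L^{-1/2}$ otherwise. Let $w_e=L^{-1/2}$ and $\mathbf y=(\emptyset,\dots,\emptyset)$.

An output with $j$ negative edge features has score $1-2j/L$. We have $j=0$ for $\mathbf y$, $j=k$ for every other constant output, and $j\ge\ell-1$ for every nonconstant output. So the margin of $\mathbf y$ is $2k/L$.

If a set $B$ of $k$ edges is missed, then $(B,\dots,B)$ and $\mathbf y$ have the same features on every tree, and no combination has a positive margin. The hypothesis on $n$ gives $Lp\ge20\gamma L=40k$. By (5), the number of missed edges has mean $Lp$ and variance at most $Lp$. By Chebyshev's inequality, it is below $k$ with probability at most $4/(Lp)\le1/10$. ∎

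## Lemma 10

*Proof.* By independence we may take $n=1$. Let $c_e=\exp t_e$ and $\bar c=\operatorname{avg}_ec_e$. By the matrix-tree theorem, $\ell\sum_T\prod_{e\in T}c_e$ is the product of the $\ell-1$ nonzero eigenvalues of the Laplacian with weights $c_e$. These eigenvalues sum to $\ell(\ell-1)\bar c$, so their product is at most $(\ell\bar c)^{\ell-1}$. Since $G$ has $\ell^{\ell-2}$ spanning trees, $\mathbf E\prod_{e\in T}c_e\le\bar c^{\,\ell-1}$. ∎

## Theorem 11

*Proof.* Let $M=n(\ell-1)=\lambda L$ and $\beta=\epsilon/5$. Since $\ell\ge3$, condition (4) gives

$$M\beta^2\ge\ell\ln(5r/\delta)\ge\ln(5|\mathcal Y|/\delta). \tag{10}$$

Put $a_e=\sqrt L\,\|\mathbf w_e\|$, so that $\operatorname{avg}_ea_e^2=1$. Define

$$s_e=\frac1{1+\beta a_e},\qquad\mathbf u_e=\frac{N_e}\lambda\,s_e\mathbf w_e.$$

**The norm.** We have $\|\mathbf u\|_{\mathcal T}^2=M^{-1}\sum_eN_es_e^2a_e^2$. For $t\ge0$, $t^2/(1+t)^2\le t^2/(1+t^2)\le\ln(1+t^2)$. Taking $t=\beta a_e$ and applying Lemma 10,

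$$\mathbf E\exp\big(M\beta^2\|\mathbf u\|_{\mathcal T}^2\big)\le(1+\beta^2)^M\le e^{M\beta^2}.$$

By Markov's inequality and (10), $\Pr(\|\mathbf u\|_{\mathcal T}^2>1+1/\ell)\le e^{-M\beta^2/\ell}\le\delta/3$.

**The scores.** Fix $\mathbf y$. For $e=(i,j)$, let $\mathbf g_e$ be the vector of the input feature space such that $\langle\mathbf w_e,\mathbf z\otimes\boldsymbol\psi_e(y_i,y_j)\rangle=L^{-1}\langle\mathbf z,\mathbf g_e\rangle$ for all $\mathbf z$. Then $\|\mathbf g_e\|\le a_e$. Put $\mathbf v_e=s_e\mathbf g_e$ and $\Delta=\sum_e(N_e-\lambda)\mathbf v_e$. For every $x$,

$$F(\mathbf u,x,\mathbf y)-F(\mathbf w,x,\mathbf y)=\big\langle\boldsymbol\varphi(x),\ \Delta/M-\operatorname{avg}_e(1-s_e)\mathbf g_e\big\rangle.$$

Since $(1-s_e)a_e\le\beta a_e^2$, this is at most $\|\Delta\|/M+\beta$ in absolute value.

We bound $\|\Delta\|$ by the method of [12]. Let $H(t)=e^t-1-t$ and $\Lambda(\boldsymbol\zeta)=M\operatorname{avg}_eH(\langle\boldsymbol\zeta,\mathbf v_e\rangle)$. Lemma 10 and $\ln z\le z-1$ give $\mathbf Ee^{\langle\boldsymbol\zeta,\Delta\rangle}\le e^{\Lambda(\boldsymbol\zeta)}$ for each fixed $\boldsymbol\zeta$.

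Let $P=\mathcal N(0,\beta^2I)$ on the finite-dimensional span of the $\mathbf v_e$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/(3|\mathcal Y|)$,

$$\mathbf E_{\boldsymbol\zeta\sim P}\,e^{\langle\boldsymbol\zeta,\Delta\rangle-\Lambda(\boldsymbol\zeta)}\le3|\mathcal Y|/\delta.$$

Assume this, and that $\Delta\ne0$. Let $P'=\mathcal N(\beta\Delta/\|\Delta\|,\beta^2I)$, for which $\mathrm{KL}(P'\|P)=1/2$. The change of measure inequality and $3\sqrt e<5$ give

$$\beta\|\Delta\|\le\mathbf E_{P'}\Lambda+\ln(5|\mathcal Y|/\delta).$$

Under $P'$, the variable $\langle\boldsymbol\zeta,\mathbf v_e\rangle$ is Gaussian with standard deviation $\tau=\beta\|\mathbf v_e\|\le\min\{1,\beta a_e\}$ and with a mean $\mu$ satisfying $|\mu|\le\tau$. Since $H(t)\le t^2$ for $t\le3/2$,

$$\mathbf E_{P'}H(\langle\boldsymbol\zeta,\mathbf v_e\rangle)=H(\mu+\tau^2/2)+\tau^2/2\le3\tau^2\le3\beta^2a_e^2.$$

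So $\mathbf E_{P'}\Lambda\le3M\beta^2$, and (10) gives $\|\Delta\|/M\le4\beta$. By a union bound over $\mathbf y$, with probability at least $1-\delta/3$ the scores of $\mathbf u$ and $\mathbf w$ differ everywhere by at most $5\beta=\epsilon$.

**Realization.** Condition on $T_1$. Apply Lemma 10 to a single further tree, with $t_e\to-\infty$ on $T_1$ and $t_e=0$ elsewhere. That tree avoids all edges of $T_1$ with probability at most $(1-2/\ell)^{\ell-1}\le e^{-1}$. So two trees share an edge, except with probability at most $e^{-(n-1)}\le\delta/3$.

When all three good events occur, $\|\mathbf u\|_{\mathcal T}^2\le1+\eta$, and Lemma 1 realizes $\mathbf u/\sqrt{1+\eta}$ as a unit conical combination. This gives the score bound, and (2) follows by taking differences of scores. ∎

## Proposition 12

*Proof.* Write the labels as $\pm1$ and take $\mathbf w_e=(2\sqrt L)^{-1}\sum_{a,b}ab\,\mathbf e_{ab}$. Then $F(\mathbf w,x,\mathbf y)=(2L)^{-1}\sum_{i<j}y_iy_j$. Assume $n\le(\ell-1)/8$.

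The approximation minus $F$ is a multilinear polynomial $f$ of degree at most two. Write its quadratic part as $Q(\mathbf y)=\frac12\mathbf y^\top D\mathbf y$, with $D$ symmetric and zero on the diagonal. On missed edges, $D_{ij}=-1/(2L)$.

By multilinearity, $|f|\le\epsilon$ on $[-1,1]^\ell$. Since $Q(\mathbf y)=\frac12\big(f(\mathbf y)+f(-\mathbf y)\big)-f(0)$, we have $|Q|\le2\epsilon$ there. For sign vectors $\mathbf a$ and $\mathbf b$,

$$\mathbf a^\top D\mathbf b=2Q\big(\tfrac{\mathbf a+\mathbf b}2\big)-2Q\big(\tfrac{\mathbf a-\mathbf b}2\big)\le8\epsilon,$$

so $\|D\mathbf b\|_1\le8\epsilon$. For a uniform sign vector $\mathbf b$ and any row $D_i$, Khintchine's inequality gives $\mathbf E|\langle D_i,\mathbf b\rangle|\ge\|D_i\|/\sqrt2$. Hence $\sum_i\|D_i\|\le8\sqrt2\,\epsilon$.

At least $\ell/2$ vertices have degree at most $4n$ in the union of the trees. At such a vertex $i$, at least $(\ell-1)/2$ edges are missed, and together they contribute at most $-1/(2\ell)$ to the row sum $(D\mathbf 1)_i$. The covered edges contribute at most $2\sqrt n\,\|D_i\|$. Therefore

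$$\frac1{2\ell}\le|(D\mathbf 1)_i|+2\sqrt n\,\|D_i\|.$$

Summing over these vertices gives $\frac14\le8\epsilon+16\sqrt{2n}\,\epsilon\le31\sqrt n\,\epsilon$, that is, $n\ge(124\epsilon)^{-2}$. ∎
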